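\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{{\bf x}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\errval}{\mathrm{e}_{\mathrm{val}}}
\newcommand{\errgen}{\mathrm{e}_{\mathrm{gen}}}
\newcommand{\hJ}{\widehat{J}}
\newcommand{\Bind}{B_{\mathrm{ind}}}
\newcommand{\Ball}{B_{\mathrm{all}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{On the size and sign of the cross-validation bias\\
due to variance-based feature selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

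\begin{document}
\maketitle

\begin{abstract}
High-dimensional data sets are often reduced to their most variable features
before a predictor is cross-validated. Although this step never looks at the
response, it biases the estimated error. For least squares regression, Moscovich
and Rosset derived an expression for this bias when one feature is selected,
the features are independent standard Gaussians and there is no noise.

Here we select $K$ of $p$ Gaussian features, with arbitrary covariance,
coefficients and noise level, and train on $n\ge K+2$ of the $N$ observations.
(i)~For independent features we give an exact formula for the bias and find its
worst-case order. With equal variances the formula is a one-dimensional
integral, which locates a change of sign and corrects the earlier
high-dimensional limit.
(ii)~For every covariance matrix, the expected validation error is at most
$(n-1)/(n-K-1)$ times the expected generalization error, and this constant is
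optimal.
(iii)~In the optimistic direction the bias is unbounded. For
$K\le\min(n,p)/2$, it vanishes uniformly over Gaussian models with unit response
variance if and only if $K\log(p/K)/N\to0$. This condition is strong enough to
protect even against best-subset selection on the entire data set.
\end{abstract}

\section{Introduction}\label{sec:intro}

Cross-validation measures the error of a predictor on observations that played
no part in building it. This reasoning fails if the features were first chosen
using all of the data. When the choice involves the responses, the resulting
optimism is well documented \citep{AM02}. When it involves only the features,
it is usually considered harmless. Indeed, keeping the features of largest
variance is the example of a permissible step given by \citet[p.~246]{HTF09}.

\citet{MR22} showed that this step does create a bias. In their main example,
$K$ of $p$ features are selected using all $N=n+m$ observations. A linear
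regression is then trained on $n$ observations and validated on the other $m$.
Their analysis covers $K=1$, independent standard Gaussian features and
coefficients, and no noise. In that case their Theorem~2 writes the bias as an
expectation over the random design matrix. Their Corollary~3 states that the bias
tends to zero as $n\to\infty$ with $p$ fixed, and that it is asymptotic to $p/n$
as $p\to\infty$ with $n,m$ fixed.

In this paper, we treat every $K\le n-2$ and every Gaussian model, with no
asymptotic regime imposed. The answer depends strongly on whether the features
are correlated. To summarize it, let $\var(y)=1$ and $p\ge2K$.

\paragraph{Independent features:}
We obtain an exact formula for arbitrary variances, coefficients and noise
(Theorem~\ref{thm:exact}). The largest possible absolute bias has order
\begin{equation}\label{eq:indrate}
 \frac1{\sqrt N}+\frac{K}{n-K-1}\min\left\{1,\sqrt{\frac{\log(p/K)}{N}}\right\}
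\end{equation}
(Theorem~\ref{thm:ind}). In the model analyzed by Moscovich and Rosset, the bias
changes sign near $p=n$, and its growth as $p\to\infty$ is $p/(n-2)$ rather
than $p/n$.

\paragraph{Correlated features:}
The bias never exceeds $K/(n-K-1)$, and this bound is sharp
(Theorem~\ref{thm:upper}). Negative bias can be far larger. For $K\le n/2$, the
worst-case absolute bias tends to zero if and only if $K\log(p/K)/N\to0$
(Theorem~\ref{thm:threshold}). For example, if $K=n/2$, $m=n$ and $p=N^2$, the
worst case tends to zero for independent features and to infinity for
correlated ones.

\medskip
Sections~\ref{sec:notation} and~\ref{sec:basic} set up the model and express
both errors through the regression on the full sample.
Section~\ref{sec:main} treats independent features, and
Section~\ref{sec:examples} analyzes two correlated designs.
Section~\ref{sec:bounds} gives the worst-case results. The longer proofs are
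collected in the appendix.

\subsection{Motivation}

Variance filters are typical of fields such as gene expression analysis, where
many features are kept and shared effects make them strongly correlated.
Neither property is covered by the existing theory. The bias can be avoided by
repeating the selection inside each training fold, but this is impossible for a
data set that is distributed only in filtered form. It is therefore useful to
know for which $n,m,K,p$ the bias must be small, and in which direction it acts.

\subsection{Related works}

The closest work is that of \citet{MR22}, whose model and definition of the bias
we adopt. We know of no later theoretical treatment of their main example.
Empirical studies include those of \citet{Hor15}, who found optimism after
principal component analysis, \citet{Roth26}, who found almost no effect of
rescaling, and \citet{DM26}, who found no inflation from variance filtering in a
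clinical data set. For testing and estimating means, variance filtering can be
justified by an independence argument \citep{BGH10,RZ20}.

For a fixed set of Gaussian features, the distribution of the least squares
prediction error is classical \citep{BF83}. \citet[Theorem~3.4]{Leeb08} showed
that the $S_p$ criterion estimates this error uniformly over a family of models
when the logarithm of its size is $o(N)$ and the model dimensions are at most a
fixed fraction of $N$. The sufficiency half of Theorem~\ref{thm:threshold} is a
version of his argument in expectation. The new half is that the condition is
\emph{necessary} for a rule that sees only the feature variances.
The terms in Theorem~\ref{thm:exact} are analogous to the boundary terms that
arise when Stein's identity is applied to discontinuous estimators
\citep{Tib15,MH18}. The proof of Theorem~\ref{thm:upper} uses the argument
behind the inequalities of \citet{And55} and \citet{Sid67}.

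\section{Notation and definitions}\label{sec:notation}

\subsection{Feature selection followed by linear regression}

\paragraph{Sampling distribution:}
The $N=n+m$ rows of $(X,Y)$ are independent copies of $(\x,y)$, where
\[
 \x\sim\mathcal N(0,\Sigma),\qquad y=\x\beta+\epsilon,\qquad
 \epsilon\sim\mathcal N(0,\sigma^2)\text{ independently of }\x .
\]
The positive definite $p\times p$ matrix $\Sigma$, the vector $\beta$ and
$\sigma\ge0$ are arbitrary. Thus $(\x,y)$ may be any centered Gaussian vector
with nondegenerate $\x$. The first $n$ rows are used for training and the last
$m\ge1$ for validation.

\paragraph{Preprocessing:}
Let $X_j$ be the $j$th column of $X$ and let $Q_j=\|X_j\|^2$. The selected set
$\hJ$ consists of the indices of the $K$ largest $Q_j$. Ties have probability
zero. This is the ranking analyzed by \citet{MR22}; centered variances are
handled in Proposition~\ref{prop:intercept}. We always assume that
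\[
 1\le K<p,\qquad d:=n-K-1\ge1 .
\]

\paragraph{Predictor:}
For a set $J$ of size $K$, the prediction is $\x_J\hat b_J$, where $\hat b_J$ is
the least squares coefficient of $y$ on $\x_J$ in the training rows, without an
intercept.

\subsection{The bias due to feature selection}

The validation and generalization errors of a set $J$ are
\[
 \errval(J)=\frac1m\sum_{i=n+1}^N(y_i-\x_{i,J}\hat b_J)^2,\qquad
 \errgen(J)=\E_{\x,y}(y-\x_J\hat b_J)^2 ,
\]
where $(\x,y)$ is a new observation. We omit the argument when it is $\hJ$.

\begin{definition}
The bias is $\bias=\E\,\errval-\E\,\errgen$.
\end{definition}

A negative bias means that validation is optimistic. Averaging over folds of
equal size changes neither expectation, so all results apply to cross-validation
with folds of size $m$.

Let $b_J$ and $\sigma_J^2\le\var(y)$ be the coefficient and residual variance of
the population regression of $y$ on $\x_J$. Let $\tilde b_J$ be the least squares
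coefficient from all $N$ rows, and define
\[
 s_J^2=\frac{\|Y-X_J\tilde b_J\|^2}{N-K},\qquad
 r_J=\E_{\x,y}(y-\x_J\tilde b_J)^2,\qquad
 \tau_J=\tr\{\Sigma_{JJ}(X_J^TX_J)^{-1}\}.
\]
If $\sigma_J=0$, then $s_J^2$, $r_J$ and both errors vanish. Otherwise, for fixed
$J$,
\begin{equation}\label{eq:white}
 A=X_J\Sigma_{JJ}^{-1/2},\qquad \xi=(Y-X_Jb_J)/\sigma_J
\end{equation}
have independent standard Gaussian entries. We use the following classical
facts (\citealp[Section~3.2]{Mui82}; \citealp[Proposition~3.1]{Leeb08}).
The variable $(N-K)s_J^2/\sigma_J^2$ is $\chi^2_{N-K}$ and is independent of $A$.
The variable $r_J/\sigma_J^2-1$ is a ratio $\chi^2_K/\chi^2_{N-K+1}$ of
independent variables. Each diagonal entry of $(A^TA)^{-1}$ is distributed as
$1/\chi^2_{N-K+1}$, and $\E(A^TA)^{-1}=I/(N-K-1)$. Finally,
\begin{equation}\label{eq:fixed}
 \E\,\errval(J)=\E\,\errgen(J)=\sigma_J^2(1+K/d)=\sigma_J^2(n-1)/d .
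\end{equation}

We write $f$ and $F$ for the density and distribution function of $\chi^2_N$,
and set
\[
 L=\log(p/K),\qquad \kappa=KL/N .
\]
The letters $c,C$ denote positive absolute constants that may change from line
to line.

\section{Basic properties of the bias}\label{sec:basic}

Call a rule for selecting $K$ features \emph{rotation invariant} if its output
is unchanged when $(X,Y)$ is replaced by $(OX,OY)$, for any orthogonal
$N\times N$ matrix $O$. Our rule has this property. So do supervised rules such
as best-subset selection. For all such rules the split into training and
validation rows can be integrated out.

\begin{proposition}\label{prop:gram}
For any $\Sigma,\beta,\sigma$ and any rotation invariant rule $\hJ$,
\begin{equation}\label{eq:gram}
 \E\,\errval=\frac{n-1}{d}\,\E s^2_{\hJ},\qquad
 \E\,\errgen=\E r_{\hJ}+\frac md\,\E\big(s^2_{\hJ}\,\tau_{\hJ}\big).
\end{equation}
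\end{proposition}

\begin{proof}
Multiplying $(X,Y)$ by an independent uniformly distributed orthogonal matrix
$O$ preserves its law and leaves $\hJ,s_J^2,r_J,\tau_J$ unchanged. It therefore
suffices to fix the data and a set $J$ with $\sigma_J>0$, and to average both
errors over $O$.

In the notation of \eqref{eq:white}, write $G=A^TA$, $A=UG^{1/2}$ and
$\xi=A\tilde\gamma+\rho v$, where $(U,v)$ has orthonormal columns. Then
$\rho^2=(N-K)s_J^2/\sigma_J^2$, $r_J=\sigma_J^2(1+\|\tilde\gamma\|^2)$ and
$\tau_J=\tr\,G^{-1}$. The rotation fixes $G,\tilde\gamma,\rho$ and makes $(U,v)$
a uniformly distributed orthonormal frame. Let subscripts $\tr$ and $\val$
indicate the two groups of rows, and put
$u=(U_{\tr}^TU_{\tr})^{-1}U_{\tr}^Tv_{\tr}$. The training regression of $\xi$ on
$A$ has coefficient $\tilde\gamma+\rho G^{-1/2}u$ and validation residuals
$\rho(v_{\val}-U_{\val}u)$. The vector $u$ is spherically symmetric, since $U$
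may be multiplied on the right by any orthogonal matrix. Hence
\[
 \E_O\,\errval(J)=c_1s_J^2,\qquad
 \E_O\,\errgen(J)=r_J+c_2s_J^2\tau_J ,
\]
where $c_1,c_2$ depend only on $n,m,K$ and are finite by \eqref{eq:fixed}.
Now take expectations over the data with $J$ fixed. Eq.~\eqref{eq:fixed} gives
$c_1=(n-1)/d$ and $K/d=(1+c_2)K/(N-K-1)$, so $c_2=m/d$.
\end{proof}

In practice one usually ranks features by their centered variance and fits an
intercept. This version reduces exactly to ours.

\begin{proposition}\label{prop:intercept}
Let $n\ge K+3$ and let $(\x,y)$ have an arbitrary mean. Select the $K$ features
of largest centered sample variance and use least squares with an intercept.
The resulting bias is $1+1/N$ times the bias of the procedure in
Section~\ref{sec:notation} with $n-1$ training and $m$ validation rows.
\end{proposition}

\begin{proof}
By translation we may assume that the mean is zero. Write $z_i=(\x_i,y_i)$.
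An orthogonal transformation turns these rows into $n-1$ contrasts within the
training set, $m-1$ contrasts within the validation set, the contrast
$z_*=\sqrt{nm/N}(\bar z_{\val}-\bar z_{\tr})$, and $\sqrt N\bar z$. These are
again independent copies of $(\x,y)$. The selected set and slopes $\hat b$ are
those of the uncentered procedure applied to the $N-1$ contrasts and trained on
the first $n-1$. Let $e_1,e_2$ be its expected validation and generalization
errors, and let $\ell(z)=y-\x_{\hJ}\hat b$.

With an intercept, the prediction error at $z$ is $\ell(z-\bar z_{\tr})$.
The validation sum of squares is the sum of $\ell^2$ over the $m-1$ validation
contrasts, plus $(N/n)\ell(z_*)^2$. By exchangeability, the expected validation
error is $(1+1/n)e_1$. Since $\bar z_{\tr}=\bar z-\sqrt{m/(nN)}\,z_*$ and $\bar z$
is independent of all contrasts, the expected generalization error is
$(1+1/N)e_2+me_1/(nN)$. The difference is $(1+1/N)(e_1-e_2)$.
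\end{proof}

\section{Main example: independent features}\label{sec:main}

In this section $\Sigma=\mathrm{diag}(\omega_1,\ldots,\omega_p)$. This includes
the noisy Gaussian sampling distribution with two feature scales that
\citet{MR22} studied by simulation.

\subsection{Analysis}

Let $T_j$ be the $K$th largest of $(Q_i)_{i\ne j}$, so that feature $j$ is
selected exactly when $Q_j>T_j$. Define
\[
 V_j=\sigma^2+\frac1N\sum_{i\ne j:\;Q_i\le T_j}\beta_i^2Q_i .
\]
This is the noise variance plus the signal that is discarded when $j$ is
selected.

\begin{theorem}\label{thm:exact}
For any variances $\omega_j>0$, coefficients $\beta$ and noise level $\sigma$,
\begin{equation}\label{eq:exact}
 \bias=2\sum_{j=1}^p\E\left[f\Big(\frac{T_j}{\omega_j}\Big)
 \left\{\frac{V_j}{n-K-1}-\frac{\beta_j^2T_j}{N}\right\}\right].
\end{equation}
\end{theorem}

\begin{remark}[source of the sign]
Each feature is weighted by the density of a tie at the selection threshold.
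The braces compare the cost $V_j/d$ of estimating its coefficient with the
signal $\beta_j^2T_j/N$ that it carries. Thus validation is pessimistic when the
borderline features are not worth fitting, and optimistic when they are.
\end{remark}

\subsection{Equal variances}

Let $\bar\chi$ be the average of the $K$ largest among $p$ independent $\chi^2_N$
variables, and let $\theta=\E\bar\chi/N>1$. When $\Sigma=I$, this is the factor
by which selection inflates the sample variance of the retained features.

\begin{corollary}\label{cor:equal}
Let $\Sigma=I$ and $h=\|\beta\|^2/p$. Then
\begin{equation}\label{eq:integral}
 \bias=\frac{2\,p!}{(K-1)!\,(p-K-1)!}\int_0^\infty
 \left\{\frac{\sigma^2+hg(t)}{d}-\frac{ht}{N}\right\}
 f(t)^2F(t)^{p-K-1}\{1-F(t)\}^{K-1}dt,
\end{equation}
where $g(t)=t/N+(p-K-1)[1-2tf(t)/\{NF(t)\}]$. In particular, $\bias\le0$
whenever $\sigma=0$ and $p<n$. If $p\ge2K$, then
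\begin{equation}\label{eq:uniform}
 \bias=K(\theta-1)\left\{(1+\delta)\,
 \frac{\sigma^2+h(p-K)}{\theta\,(n-K-1)}-h\right\},
 \qquad |\delta|\le\frac{C}{\sqrt N}.
\end{equation}
Moreover, for fixed $N$ we have $\delta\to0$ as $p/K\to\infty$, uniformly in
$h$ and $\sigma$.
\end{corollary}

Since \eqref{eq:integral} is affine in $h$, drawing $\beta\sim\mathcal N(0,I)$
gives the same bias as setting $h=1$.

\begin{corollary}\label{cor:limits}
Let $\Sigma=I$, $h=1$ and $p\ge2K$.
\begin{enumerate}
\item[(a)] If $p,K,\sigma$ are fixed and $n\to\infty$, with $m$ arbitrary, then
$\sqrt N\,\bias\to-\sqrt2\,\mu$, where $\mu>0$ is the expected sum of the $K$
largest among $p$ independent standard Gaussians.
\item[(b)] If $n,m,K$ are fixed and $p\to\infty$, with $\sigma$ arbitrary, then
$\bias/(p+\sigma^2)\to K/(n-K-1)$.
\item[(c)] Let $N\to\infty$ with the other parameters varying arbitrarily, and
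put $R=(p-K+\sigma^2)/(n-K-1)$. The bias is eventually negative if
$\limsup R<1$ and eventually positive if $\liminf R>1$.
\end{enumerate}
\end{corollary}

\begin{remark}[comparison with the earlier limits]
Take $K=1$ and $\sigma=0$. Part~(a) supplies the rate and sign in the first limit
of \citet[Corollary~3]{MR22}. Part~(b) confirms the divergence in their second
limit, but with $p/(n-2)$ in place of $p/n$. The difference arises because their
proof applies a law of large numbers to sums of $n$ terms while $n$ is fixed.
\end{remark}

\section{Additional examples: correlated features}\label{sec:examples}

The following examples use the preprocessing and predictor of
Section~\ref{sec:notation}. In both, correlation produces an optimistic bias.

\subsection{A shared nuisance factor}

\paragraph{Sampling distribution:}
Let $K\ge2$ and $k=K-1$. Draw $y,w,z_1,\ldots,z_{p-1}$ independently from
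$\mathcal N(0,1)$, and for $a>0$ set
\begin{equation}\label{eq:factor}
 x_j=aw+y/\sqrt k+z_j\quad(j<p),\qquad x_p=a^2w .
\end{equation}
Each of the first $p-1$ features carries a weak signal and a nuisance factor
$w$. The last feature measures this factor, on a scale that gets it selected when
$a$ is large.

\begin{theorem}\label{thm:factor}
Let $\zeta_{(1)}>\cdots>\zeta_{(p-1)}$ be ordered independent standard Gaussians,
and set
\[
 M_1=\frac1k\,\E\Big(\sum_{i=1}^k\zeta_{(i)}\Big)^2,\qquad
 M_2=\E\sum_{i=1}^k\zeta_{(i)}^2 .
\]
In model \eqref{eq:factor}, as $a\to\infty$ with $n,m,K,p$ fixed,
$\E\,\errval\to(n-1)/(2d)$ and
\begin{equation}\label{eq:factorbias}
 \bias\to-\frac1{2(N-2)}
 \left\{\Big(1-\frac1d\Big)\frac{M_1-1}{2}+\frac{M_2-k}{d}\right\}.
\end{equation}
\end{theorem}

The limiting validation error does not depend on $p$, whereas the generalization
error grows without bound as $p\to\infty$. The filter prefers features whose
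noise happens to be aligned with $w$ in the sample, and the regression uses $x_p$
to cancel this alignment. The cancellation also works on the validation rows,
which took part in the selection. On new data it only adds error.

\begin{remark}[model selection]
Take $p=20000$, $K=50$ and ten-fold cross-validation on $N=200$ observations.
The limiting validation error is $179/258\approx0.69$. Approximating the order
statistics by Gaussian quantiles gives a generalization error of about $1.3$.
The zero predictor has error $1$, so the expected validation errors rank the two
predictors in the wrong order.
\end{remark}

\subsection{Noisy copies of the response}

\paragraph{Sampling distribution:}
Let $K=1$. Draw $y,z_1,\ldots,z_p$ independently from $\mathcal N(0,1)$ and set
$x_j=y+z_j$.

\begin{theorem}\label{thm:copies}
In this model, if $\kappa=(\log p)/N\le1/128$, then
\[
 \bias\le-c\sqrt\kappa+C\big(N^{-1/2}+\sqrt\kappa/n\big).
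\]
\end{theorem}

Here a feature with an unusually large sample variance also tends to have an
unusually large sample correlation with the response. The filter therefore acts
in part as a supervised rule.

\section{On generic bounds for the bias}\label{sec:bounds}

\subsection{A sharp upper bound}

Positive bias is bounded independently of the number of features and of their
covariance.

\begin{theorem}\label{thm:upper}
For every $p,\Sigma,\beta,\sigma$,
\[
 \E\,\errval\le\frac{n-1}{n-K-1}\,\E\sigma^2_{\hJ},\qquad
 \bias\le\frac{K}{n-K-1}\,\min\{\var(y),\,\E\,\errgen\}.
\]
For every $n,m,K$, both $\bias/\var(y)$ and $\bias/\E\,\errgen$ have supremum
$K/(n-K-1)$ over $p,\Sigma,\beta,\sigma$.
\end{theorem}

\subsection{The worst-case bias}

For given $n,m,K,p$, let $\Ball$ be the supremum of $|\bias|$ over all
$\Sigma,\beta,\sigma$ with $\var(y)=1$. Let $\Bind$ be the same supremum
restricted to diagonal $\Sigma$.

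\begin{theorem}\label{thm:ind}
Let $p\ge2K$. If $\Sigma$ is diagonal and $\var(y)=1$, then
\[
 -\frac1{\sqrt{\pi N}}\le\bias\le\frac Kd\min\big\{1,\,C\sqrt{L/N}\big\}.
\]
Furthermore, $\Bind$ lies between two absolute positive multiples of
\eqref{eq:indrate}.
\end{theorem}

Thus independent features can produce only a small optimistic bias, however
large $p$ is. For general covariance matrices the picture is different.

\begin{theorem}\label{thm:threshold}
Let $K\le\min(n,p)/2$ and $\kappa=K\log(p/K)/N$.
\begin{enumerate}
\item[(a)] If $\kappa\le1/128$, then $\Ball\le C\sqrt\kappa$. The same bound
holds for every rotation invariant selection rule, supervised or not.
\item[(b)] If $K\ge2$, then $\Ball\ge c\kappa$, with no restriction on $\kappa$.
\item[(c)] If $K=1$, then $\Ball\ge c\min\{1,\sqrt\kappa\}$.
\end{enumerate}
Consequently, along any sequence of such $(n,m,K,p)$, we have $\Ball\to0$ if and
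only if $\kappa\to0$.
\end{theorem}

\section{Conclusion}

We have analyzed variance-based feature selection followed by least squares in
general Gaussian models. The main findings are as follows.
\begin{enumerate}
\item For independent features the bias has an exact formula. Its sign is decided
by the features at the selection threshold, and its worst-case order is
\eqref{eq:indrate}.
\item For any covariance, validation overstates the expected error by a factor
of at most $(n-1)/(n-K-1)$. Independent features approach this factor as
$p\to\infty$.
\item With correlated features, validation can understate the error by an
arbitrarily large factor. For $K\le\min(n,p)/2$, the variance filter is uniformly
safe only when every rotation invariant supervised rule is safe too.
\end{enumerate}
Some questions remain open. For small $\kappa$, Theorem~\ref{thm:threshold} gives
the exact order of $\Ball$ when $K=1$, but for $K\ge2$ it leaves a gap between
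$\kappa$ and $\sqrt\kappa$. Our proofs also do not cover heavy-tailed features,
or penalized regression with $K\ge n-1$.

\appendix
\section*{Appendix. Technical proofs}

\section*{Three lemmas}

Below, $\chi,\chi_1,\chi_2,\ldots$ are independent $\chi_N^2$ variables. Note that
$N\ge4$.

\begin{lemma}\label{lem:chi}
\begin{enumerate}
\item[(i)] For $t>0$,
\begin{equation}\label{eq:parts}
 \int_0^t(s-N)f(s)\,ds=-2tf(t),\qquad
 \int_t^\infty\Big(1-\frac{N-2}{s}\Big)f(s)\,ds=2f(t).
\end{equation}
Also, $2tf(t)\le2Nf(N)=\E(\chi-N)_+=\E(N-\chi)_+\le\sqrt{N/\pi}$.
\item[(ii)] For $N\le t\le3N$, we have $f(t)\ge cN^{-1/2}\exp\{-(t-N)^2/(4N)\}$.
\item[(iii)] If $p\ge2K$, then
$c\min\{1,\sqrt{L/N}\}\le\theta-1\le\sqrt{2p/(KN)}$. If also $L\le N$, then
$\E(\bar\chi-N)_+\le9\sqrt{NL}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiation gives $\{2tf(t)\}'=(N-t)f(t)$ and $2f'(t)=\{(N-2)/t-1\}f(t)$.
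Stirling's formula gives $cN^{-1/2}\le f(N)\le(4\pi N)^{-1/2}$. This proves (i).
For (ii), put $u=t/N-1\in[0,2]$ and note that
\[
 f(t)/f(N)=(1+u)^{-1}\exp[N\{\log(1+u)-u\}/2]\ge\tfrac13e^{-Nu^2/4}.
\]

For (iii), let $r=\lfloor p/K\rfloor\ge2$, so that $\log r\ge L/2$. Comparing
$\bar\chi$ with the average of the maxima of $K$ disjoint groups of size $r$
gives
\begin{equation}\label{eq:groups}
 N(\theta-1)\ge\E\max_{j\le r}\chi_j-N
 =\E\Big(\max_{2\le j\le r}\chi_j-\chi_1\Big)_+ .
\end{equation}
Let $z=\min\{\sqrt N,\sqrt{\log r}\}$. By (ii),
$\Pr(\chi\ge N+z\sqrt N)\ge ce^{-(z+1)^2/4}\ge c/r$. So the last maximum in
\eqref{eq:groups} exceeds $N+z\sqrt N$ with probability at least $c$.
Independently, $\chi_1\le N$ with probability at least $c$. This proves the lower
bound. The Cauchy--Schwarz inequality gives $K(\theta-1)\le\sqrt{K\cdot2p/N}$.
Finally, $\E e^{\lambda(\chi-N)}\le e^{2N\lambda^2}$ for $0<\lambda\le1/4$, so by
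convexity
\[
 \exp\{\lambda\E(\bar\chi-N)_+\}\le1+\E e^{\lambda(\bar\chi-N)}
 \le2(p/K)e^{2N\lambda^2}.
\]
Take $\lambda=\sqrt{L/N}/4$ and use $\log2\le L$.
\end{proof}

\begin{lemma}\label{lem:limit}
Fix $n,m,K,p$ and consider a sequence of models with $\var(y)=1$. If two
selection rules disagree with probability tending to zero, then their expected
validation errors differ by $o(1)$, and so do their expected generalization
errors.
\end{lemma}

\begin{proof}
By \eqref{eq:white}, each of $\errval(J)$ and $\errgen(J)$ is $\sigma_J^2\le1$
times an integrable variable whose law depends only on $n,m,K$. The sum of these
errors over all $J$ is therefore uniformly integrable.
\end{proof}

For sets with $\sigma_J>0$, put $S_J=s_J^2/\sigma_J^2$,
$\Gamma_J=r_J/\sigma_J^2-1\ge0$ and $\Delta_J=S_J(K-m\tau_J)/d$.
For the other sets put $S_J=1$ and $\Gamma_J=\Delta_J=0$.
Proposition~\ref{prop:gram} then reads
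\begin{equation}\label{eq:decomp}
 \bias=\E\big\{\sigma^2_{\hJ}\,(S_{\hJ}-1-\Gamma_{\hJ}+\Delta_{\hJ})\big\}.
\end{equation}

\begin{lemma}\label{lem:max}
If $K\le\min(n,p)/2$ and $\kappa\le1/128$, then
\[
 \E\max_J|S_J-1|\le C\sqrt\kappa,\qquad
 \E\max_J\Gamma_J\le C\kappa,\qquad
 \E\max_J|\Delta_J|\le C\Big(\frac KN+\frac Kn\sqrt\kappa\Big).
\]
\end{lemma}

\begin{proof}
Let $q=\lceil K\log(ep/K)\rceil$, so that $K\le q\le4KL\le N/32$. There are at
most $e^q$ sets $J$. Hence each expected maximum is at most $e$ times the largest
$L^q$ norm of a single term.

Write $\|\cdot\|_r$ for the $L^r$ norm. We use the standard bound
$\|\chi^2_\nu-\nu\|_r\le C(\sqrt{\nu r}+r)$ \citep[Chapter~2]{BLM13} and the
identity $\E(\chi^2_\nu)^{-r}=\prod_{i=1}^r(\nu-2i)^{-1}$ for integers $r<\nu/2$.
With $\nu=N-K+1\ge N/2$, the latter gives $\|1/\chi^2_\nu\|_{4q}\le4/N$.
By the distributional facts in Section~\ref{sec:notation},
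\begin{gather*}
 \|S_J-1\|_{2q}\le C\sqrt{q/N},\qquad \|\Gamma_J\|_q\le Cq/N,\\
 \|1-N\tau_J/K\|_{2q}\le\|\chi^2_\nu-N\|_{4q}\,\|1/\chi^2_\nu\|_{4q}
 \le C\sqrt{q/N}.
\end{gather*}
The bound for $\Delta_J$ follows from H\"older's inequality, $d\ge n/4$ and
\[
 \Delta_J=S_J\,\frac Kd\left\{\frac nN+\frac mN\Big(1-\frac{N\tau_J}{K}\Big)\right\}.
 \qedhere
\]
\end{proof}

\section*{Proof of Theorem \ref{thm:exact}}

Write $\chi_j=Q_j/\omega_j$ and condition on $Q=(Q_1,\ldots,Q_p)$. This fixes
$J=\hJ$, and the columns of $X$ are then independent and uniform on spheres.
Here $b_J=\beta_J$ and $\sigma_J^2=\sigma^2+\sum_{j\notin J}\beta_j^2\omega_j$.
The vector $Y-X_J\beta_J$ is conditionally independent of $X_J$, with mean zero
and covariance $VI_N$, where
\[
 V=\sigma^2+\frac1N\sum_{j\notin J}\beta_j^2Q_j .
\]
Consequently, $\E(s_J^2\mid Q,X_J)=V$ and
$\E(r_J\mid Q,X_J)=\sigma_J^2+V\tau_J$.

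The diagonal entry of $(X_J^TX_J)^{-1}$ indexed by $j$ is the reciprocal of the
squared distance from $X_j$ to the span of the other $K-1$ selected columns.
This squared distance is $Q_j$ times a
$\mathrm{Beta}\{(N-K+1)/2,(K-1)/2\}$ variable, interpreted as $1$ when $K=1$.
The reciprocal of that variable has mean $(N-2)/(N-K-1)$, so
\[
 \E(\tau_J\mid Q)=\frac{N-2}{N-K-1}\sum_{j\in J}\frac1{\chi_j}.
\]
Substituting into \eqref{eq:gram} and using $1+m/d=(N-K-1)/d$, we obtain
\begin{equation}\label{eq:two}
 \bias=\E\sum_{j\notin\hJ}\beta_j^2\omega_j\Big(\frac{\chi_j}{N}-1\Big)
 +\frac1d\,\E\Big\{V\sum_{j\in\hJ}\Big(1-\frac{N-2}{\chi_j}\Big)\Big\}.
\end{equation}
The event $j\in\hJ$ is $\chi_j>T_j/\omega_j$, and on this event $V=V_j$.
The pair $(T_j,V_j)$ is independent of $\chi_j$. Integrating over $\chi_j$ by
\eqref{eq:parts}, feature $j$ contributes
$-2\beta_j^2\,\E\{T_jf(T_j/\omega_j)\}/N$ to the first term of \eqref{eq:two} and
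$2\,\E\{V_jf(T_j/\omega_j)\}/d$ to the second. \hfill$\square$

\section*{Proof of Corollary \ref{cor:equal}}

Each $T_j$ is distributed as the $K$th largest of $p-1$ independent $\chi^2_N$
variables. Call this variable $T$; its density is
\[
 \frac{(p-1)!}{(K-1)!\,(p-K-1)!}\,fF^{p-K-1}(1-F)^{K-1}.
\]
Given $T=t$, the $p-K-1$ smaller variables, in random order, are independent
copies of $\chi$ conditioned on $\chi<t$. By \eqref{eq:parts},
\begin{equation}\label{eq:g}
 g(t)=t/N+(p-K-1)\,\E(\chi/N\mid\chi<t).
\end{equation}
Exchangeability thus gives
$\sum_j\E\{f(T_j)V_j\}=p\,\E[f(T)\{\sigma^2+hg(T)\}]$, and \eqref{eq:integral}
follows from \eqref{eq:exact}. Since $g(t)\le(p-K)t/N$, the integrand is
nonpositive if $\sigma=0$ and $p-K\le d$, that is, $p<n$.

Now let $p\ge2K$. Write $\E_*$ for expectation when $T$ has density proportional
to $f^2F^{p-K-1}(1-F)^{K-1}$, and put $t_*=\E_*T/N$ and $g_*=\E_*g(T)$.
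By \eqref{eq:parts},
\[
 K(\theta-1)=\sum_j\E\{(\chi_j/N-1)\mathbf 1(\chi_j>T_j)\}
 =\frac{2p}{N}\,\E\{Tf(T)\}.
\]
Therefore
\begin{equation}\label{eq:ratio}
 \bias=K(\theta-1)\left(\frac{\sigma^2+hg_*}{d\,t_*}-h\right).
\end{equation}

Let $\chi_{(1)}>\cdots>\chi_{(p)}$ be the order statistics. Up to constant
factors, the density defining $\E_*$ is $f/(1-F)$ times that of $\chi_{(K+1)}$,
and $f/F$ times that of $\chi_{(K)}$. Since $f$ is log-concave, the first ratio
is increasing and the second is decreasing. Under $\E_*$, the variable $T$
therefore lies stochastically between $\chi_{(K+1)}$ and $\chi_{(K)}$. In
particular,
\begin{equation}\label{eq:sandwich}
 \E\chi_{(K+1)}/N\le t_*\le\theta .
\end{equation}

\paragraph{Estimate of $t_*$.}
At least $p/2$ of the variables are at most $\chi_{(K+1)}$. By
Lemma~\ref{lem:chi}(i),
\[
 \E(N-\chi_{(K+1)})_+\le2\,\E(N-\chi)_+\le2\sqrt{N/\pi},
\]
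and so $t_*\ge1-1/\sqrt\pi$. The function $\eta(t)=\E(\chi-t\mid\chi>t)$ is
decreasing by log-concavity, while $t+\eta(t)$ is increasing. Hence
$\eta(t)\le\eta(N)+(N-t)_+$, and $\eta(N)\le C\sqrt N$ by
Lemma~\ref{lem:chi}(i) and~(ii). Conditioning on $\chi_{(K+1)}$ gives
\[
 N\theta-\E\chi_{(K+1)}=\E\,\eta(\chi_{(K+1)})\le C\sqrt N .
\]
Thus $0\le\theta-t_*\le C/\sqrt N$, and $1\le\theta/t_*\le1+C/\sqrt N$.
If $N$ is fixed and $p/K\to\infty$, then $\theta\to\infty$ by \eqref{eq:groups},
so $\theta/t_*\to1$.

\paragraph{Estimate of $g_*$.}
By \eqref{eq:g}, $g$ is increasing and $g(t)\le t/N+p-K-1$. Also
$\E g(\chi_{(K+1)})=N^{-1}\E\sum_{i>K}\chi_{(i)}=p-K\theta$. It follows that
$p-K\theta\le g_*\le p-K+\theta-1$. By Lemma~\ref{lem:chi}(iii),
\[
 \Big|\frac{g_*}{p-K}-1\Big|\le\frac{K(\theta-1)}{p-K}\le\sqrt{\frac{8K}{pN}} .
\]
Inserting both estimates into \eqref{eq:ratio} proves the claims about $\delta$.
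\hfill$\square$

\section*{Proof of Corollary \ref{cor:limits}}

(a) The braces in \eqref{eq:uniform} tend to $-1$. The variables
$(\chi_j-N)/\sqrt{2N}$ converge to independent standard Gaussians and are bounded
in $L^2$. Hence $\sqrt N K(\theta-1)\to\sqrt2\,\mu$.

(b) Eq.~\eqref{eq:uniform} can be written as
$\bias=K(1-1/\theta)(1+\delta)R-K(\theta-1)$, where $R=(p-K+\sigma^2)/d$.
Here $\delta\to0$, $\theta\to\infty$, and $\theta=O(\sqrt p)$ by
Lemma~\ref{lem:chi}(iii).

(c) The bias has the sign of $(1+\delta)R/\theta-1$, and $\delta\to0$. The first
claim follows from $\theta>1$. For the second, along terms with $p\le N^2$ we
have $\theta-1\le9\sqrt{L/N}\to0$. Along terms with $p>N^2$ we have
$R\ge p/(2N)$ and $\theta\le1+\sqrt{2p/N}$, so $R/\theta\to\infty$.
\hfill$\square$

\section*{Proof of Theorem \ref{thm:factor}}

Let $W$ and $Z_j$ be the vectors of sampled values of $w$ and $z_j$, and put
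$\zeta_j=W^TZ_j/\|W\|$. Hold these vectors and $Y$ fixed as $a\to\infty$. Then
$Q_p=a^4\|W\|^2$ and
\[
 Q_j=a^2\|W\|^2+2aW^TY/\sqrt k+2a\|W\|\zeta_j+O(1)\qquad(j<p).
\]
Almost surely, $\hJ$ eventually equals $J=\{p\}\cup I$, where $I$ indexes the $k$
largest $\zeta_j$. By Lemma~\ref{lem:limit}, it suffices to compute the errors of
the rule $J$. They do not depend on $a$, because the span of $\x_J$ does not.
The rule ranks the first $p-1$ features by $X_p^TX_j$, so
Proposition~\ref{prop:gram} applies to it.

Put $z_I=k^{-1/2}\sum_{j\in I}z_j$. The span of $\x_J$ has an orthonormal basis
consisting of $w$, $(y+z_I)/\sqrt2$, and $k-1$ orthonormal contrasts of
$(z_j)_{j\in I}$. Hence $\sigma_J^2=1/2$, and the standardized residual is
$(y-z_I)/\sqrt2$. We may compute $s_J^2,r_J,\tau_J$ in this basis, after applying
a rotation of the rows that depends only on $W$ and maps it to
$(\|W\|,0,\ldots,0)^T$. The vectors $Y,Z_j$ remain independent standard Gaussians,
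independent of $W$. Now $\zeta_j$ is the first entry of $Z_j$, so the selection
depends only on the first row. The standardized design and residual are
\[
 A=\begin{pmatrix}\|W\|&v^T\\0&H\end{pmatrix},\qquad
 \xi=\begin{pmatrix}\xi_1\\ \xi'\end{pmatrix},
\]
where $(H,\xi')$ is an $(N-1)\times(k+1)$ standard Gaussian matrix, and $\|W\|$,
$(v,\xi_1)$ and $(H,\xi')$ are independent. Moreover,
\[
 \xi_1=\frac1{\sqrt2}\Big(Y_1-k^{-1/2}\sum_{j\in I}\zeta_j\Big),\qquad
 \|v\|^2+\xi_1^2=Y_1^2+\sum_{j\in I}\zeta_j^2 .
\]
Consequently,
\begin{equation}\label{eq:firstrow}
 \E\xi_1^2-1=\frac{M_1-1}{2},\qquad \E\|v\|^2-k=M_2-k-\frac{M_1-1}{2}.
\end{equation}

The regression of $\xi$ on $A$ fits the first row exactly. Its coefficient
$\tilde\gamma=(\gamma_0,\gamma')$ is given by $\gamma'=(H^TH)^{-1}H^T\xi'$ and
$\gamma_0=(\xi_1-v^T\gamma')/\|W\|$. Its residual sum of squares is
$\chi^2_{N-K}$ and is independent of $A$. Thus $\E s_J^2=1/2$, which gives the
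validation error, and $s_J^2$ is independent of
\[
 \tau_J=\tr(H^TH)^{-1}+\frac{1+v^T(H^TH)^{-1}v}{\|W\|^2}.
\]
Let $D=N-K-1=d+m$. Then $\E\gamma'=0$, both $\E\gamma'\gamma'^T$ and
$\E(H^TH)^{-1}$ equal $1/D$ times the identity, and $\E\|W\|^{-2}=1/(N-2)$.
Using $D+k=N-2$, we get
\[
 \E\tau_J=\frac KD+\frac{\E\|v\|^2-k}{D(N-2)},\qquad
 \E\|\tilde\gamma\|^2=\E\tau_J+\frac{\E\xi_1^2-1}{N-2}.
\]
By \eqref{eq:gram},
\[
 2\,\E\,\errgen(J)=1+\E\|\tilde\gamma\|^2+\frac md\,\E\tau_J
 =\frac{n-1}{d}+\frac1{N-2}\Big(\E\xi_1^2-1+\frac{\E\|v\|^2-k}{d}\Big).
\]
Together with \eqref{eq:firstrow}, this proves \eqref{eq:factorbias}.
\hfill$\square$

\section*{Proof of Theorem \ref{thm:copies}}

Every singleton $J$ has $\sigma_J^2=1/2$. By \eqref{eq:decomp} and
Lemma~\ref{lem:max}, it suffices to prove
\begin{equation}\label{eq:goal}
 \E s^2_{\hJ}\le1/2-c\sqrt\kappa+C/\sqrt N .
\end{equation}
Let $\hat\jmath$ be the selected index and let $\rho$ be the cosine of the angle
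between $X_{\hat\jmath}$ and $Y$. Then $s^2_{\hJ}=\|Y\|^2(1-\rho^2)/(N-1)$.
Given $Y$, the columns are independent $\mathcal N(Y,I_N)$ vectors. Given also
their squared norms $Q$, the density of $\rho$ is proportional to
$e^{\lambda\rho}(1-\rho^2)^{(N-3)/2}$, where $\lambda=\|Y\|\|X_{\hat\jmath}\|$.
Put $u=\E(1-\rho^2\mid Y,Q)$. The derivative of
$e^{\lambda\rho}(1-\rho^2)^{(N-1)/2}$ integrates to zero over $[-1,1]$, so
\[
 \lambda u=(N-1)\,\E(\rho\mid Y,Q)\le N\sqrt{1-u}.
\]
Solving for $u$ gives $u\le\phi(\lambda^2/N^2)$, where
$\phi(t)=2/(1+\sqrt{1+4t})$. This function is decreasing and $1$-Lipschitz on
$[0,\infty)$, and $\phi(t)\le1/2-c(t-2)$ on $[2,3]$. Since $u\le1$ and
$\E\big|\|Y\|^2/(N-1)-1\big|\le C/\sqrt N$, we have
\begin{equation}\label{eq:phi}
 \E s^2_{\hJ}\le\E\phi(\lambda^2/N^2)+C/\sqrt N .
\end{equation}

Let $M=\max_jY^T(X_j-Y)/\|Y\|$, which is the maximum of $p$ independent standard
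Gaussians. The column attaining it has squared norm $(\|Y\|+M)^2+\chi'$, where
$\chi'\sim\chi^2_{N-1}$. The selected column is at least as long, so
\[
 \frac{\lambda^2}{N^2}\ge t':=\frac{\|Y\|^2}{N}\cdot
 \frac{\|Y\|^2+2\|Y\|M+\chi'}{N}.
\]
We have $c\sqrt{\log p}\le\E M\le\sqrt{2\log p}$, and $\E(M-\E M)^4\le C$ by
Gaussian concentration \citep{BLM13}. Hence $t_0=2+2\,\E M/\sqrt N$ lies in
$[2+c\sqrt\kappa,3]$. The variables $\|Y\|/\sqrt N$, $\chi'/N$ and $M/\sqrt N$ are
within $C/\sqrt N$ in $L^4$ of $1$, $1$ and $\E M/\sqrt N$, respectively.
H\"older's inequality gives $\E|t'-t_0|\le C/\sqrt N$. Finally,
$\phi(\lambda^2/N^2)\le\phi(t_0)+|t'-t_0|$, so \eqref{eq:phi} implies
\eqref{eq:goal}. \hfill$\square$

\section*{Proof of Theorem \ref{thm:upper}}

We first show that for every set $J$,
\begin{equation}\label{eq:key}
 \E\{s_J^2\,\mathbf 1(\hJ=J)\}\le\sigma_J^2\Pr(\hJ=J).
\end{equation}
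We may assume that $\sigma_J>0$. Write $(X_{J^c},Y)=X_J\Lambda+E$, where
$\Lambda$ is deterministic and $E$ is independent of $X_J$, with i.i.d.\ centered
Gaussian rows. The entries in the last column of $E$ have variance $\sigma_J^2$.
Given $X_J$, let $P$ be the projection onto its column space, and let the $N-K$
columns of $U$ be an orthonormal basis of the orthogonal complement. Then
\[
 G:=U^T(X_{J^c},Y)=U^TE
\]
is conditionally independent of $PE$, and its rows are i.i.d.\ with the same law
as those of $E$.

Condition on $X_J$ and $PE$. For $i\notin J$ we have $Q_i=\|PX_i\|^2+\|G_i\|^2$,
and the first term is now fixed. Up to ties, the event $\hJ=J$ is therefore
$G\in\mathcal C$, where
\[
 \mathcal C=\Big\{G:\ \|G_i\|^2<\min_{j\in J}Q_j-\|PX_i\|^2
 \text{ for all }i\notin J\Big\}.
\]
This set is convex and symmetric about the origin. Also, $s_J^2$ is the average
of the squared entries in the last column of $G$. Let $\ell$ be one of these
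entries. Write $G=\ell G_0+G'$, where $G_0$ is deterministic and $G'$ is centered
Gaussian and independent of $\ell$. The function
$\psi(t)=\Pr(tG_0+G'\in\mathcal C)$ is even. It is also log-concave, because $G'$
is a linear image of a standard Gaussian vector and marginals of log-concave
functions are log-concave \citep{Pre73}. Hence $\psi$ is nonincreasing in $|t|$.
Chebyshev's association inequality gives, conditionally,
\[
 \E\{\ell^2\mathbf 1(G\in\mathcal C)\}=\E\{\ell^2\psi(\ell)\}
 \le\E\ell^2\;\E\psi(\ell)=\sigma_J^2\Pr(G\in\mathcal C).
\]
Averaging over the entries and over the conditioning proves \eqref{eq:key}.

Summing \eqref{eq:key} over $J$ and applying \eqref{eq:gram} gives the bound on
$\E\,\errval$. Since $\sigma^2_{\hJ}\le\min\{\var(y),\errgen\}$, it follows that
\[
 \bias\le(K/d)\,\E\sigma^2_{\hJ}\le(K/d)\min\{\var(y),\E\,\errgen\}.
\]
For sharpness, take $\Sigma=I$, $\beta=(1,\ldots,1)^T$ and $p\to\infty$.
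Corollary~\ref{cor:limits}(b) gives $\bias/\var(y)\to K/d$. Then
$\E\,\errgen\le(1+K/d)\var(y)-\bias=\{1+o(1)\}\var(y)$, so
$\bias/\E\,\errgen\to K/d$ as well. \hfill$\square$

\section*{Proof of Theorem \ref{thm:ind}}

\paragraph{The two inequalities.}
Dropping the terms $V_j$ in \eqref{eq:exact} and using Lemma~\ref{lem:chi}(i)
gives
\[
 -\bias\le\frac{\sqrt{N/\pi}}{N}\sum_j\beta_j^2\omega_j\le\frac1{\sqrt{\pi N}}.
\]
In the other direction, the proof of Theorem~\ref{thm:exact} shows that the first
term of \eqref{eq:two} is nonpositive. Given $\hJ$ and $(Q_j)_{j\in\hJ}$, the
remaining $Q_j$ are independent and truncated from above, which lowers their
means. The conditional mean of $V$ is therefore at most $\var(y)=1$, and
\[
 \bias\le\frac1d\,\E\Big\{\sum_{j\in\hJ}\Big(1-\frac{N-2}{\chi_j}\Big)\Big\}_+ .
\]
Each summand is at most $1$, and at most $(\chi_j-N+2)/(N-2)$. The average of
$\chi_j$ over $\hJ$ is at most $\bar\chi$. Hence
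\[
 \bias\le\frac Kd\min\Big\{1,\frac{\E(\bar\chi-N)_++2}{N-2}\Big\}.
\]
Use Lemma~\ref{lem:chi}(iii) if $L\le N$, and the first entry of the minimum
otherwise.

\paragraph{Lower bounds on $\Bind$.}
For $\Sigma=I$, $\beta=0$ and $\sigma=1$, Eqs.~\eqref{eq:ratio}
and~\eqref{eq:sandwich} and Lemma~\ref{lem:chi}(iii) give
\[
 \bias\ge\frac Kd\Big(1-\frac1\theta\Big)\ge c\,\frac Kd\min\{1,\sqrt{L/N}\}.
\]
It remains to show that $\Bind\ge c/\sqrt N$. If $d=1$, this follows from the
last display. If $d\ge2$, take $y=x_1$ and $\omega_1=\omega_2=1$. Give variance
$a$ to $K-1$ further features and variance $1/a$ to the rest, and let
$a\to\infty$ with the $\chi_j$ fixed. Eventually $T_1=Q_2$, $T_2=Q_1$, $V_1=0$ and
$V_2=Q_1/N$. For $j>2$, the ratio $T_j/\omega_j$ tends to $0$ or $\infty$, so
$f(T_j/\omega_j)\to0$. The functions $f(t)$ and $tf(t)$ are bounded, and
$V_j\le Q_1/N$. By dominated convergence in \eqref{eq:exact} and
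Lemma~\ref{lem:chi}(ii),
\[
 \bias\to-\frac2N\Big(1-\frac1d\Big)\int_0^\infty tf(t)^2\,dt\le-\frac{c}{\sqrt N}.
\]
\hfill$\square$

\section*{Proof of Theorem \ref{thm:threshold}}

(a) Apply Lemma~\ref{lem:max} to \eqref{eq:decomp}, which holds for every
rotation invariant rule. Use $\sigma_J^2\le1$, $K/n\le1/2$ and
$K/N\le\kappa/\log2$.

(b) Model \eqref{eq:factor} has $\var(y)=1$. The Cauchy--Schwarz inequality gives
$M_2\ge M_1$, and $K\le n/2$ gives $k\le d$. Hence \eqref{eq:factorbias} implies
\[
 \Ball\ge\frac{M_1-3}{4(N-2)}.
\]
The $p-1$ Gaussians contain $k$ disjoint groups of size $\lfloor p/K\rfloor\ge2$.
The maximum of each group has mean at least $c\sqrt L$. By Jensen's inequality,
$M_1\ge ckL\ge cKL/2$. Thus $\Ball\ge c\kappa-C/N$. Theorem~\ref{thm:ind} gives
$1/N\le C\Bind\le C\Ball$, so the last term can be absorbed into the left side.

(c) Suppose first that $\kappa\le1/128$. For $K=1$, Theorem~\ref{thm:ind} gives
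$N^{-1/2}+\sqrt\kappa/n\le C\Ball$. By Theorem~\ref{thm:copies},
$\Ball\ge c\sqrt\kappa-C\Ball$, which proves the claim in this case.

Suppose next that $\kappa>1/128$. If $N<89$, the bound $\Ball\ge c/\sqrt N$
suffices. Otherwise, $p'=\lfloor e^{N/128}\rfloor$ satisfies $2\le p'\le p$ and
$1/256\le(\log p')/N\le1/128$. By the first case, the worst-case bias with $p'$
features is at least $c$. Append $p-p'$ independent features whose variances tend
to zero. They are selected with vanishing probability, so
Lemma~\ref{lem:limit} gives $\Ball\ge c$.

Parts (b) and (c) show that $\Ball\ge c\min\{1,\kappa\}$ for every $K$. Together
with (a), this proves the final assertion. \hfill$\square$

\small
\begin{thebibliography}{99}

\bibitem[Ambroise and McLachlan(2002)]{AM02}
Ambroise, C. and G.~J. McLachlan (2002). Selection bias in gene extraction on the
basis of microarray gene-expression data.
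\emph{Proc. Natl. Acad. Sci. USA} 99, 6562--6566.

\bibitem[Anderson(1955)]{And55}
Anderson, T.~W. (1955). The integral of a symmetric unimodal function over a
symmetric convex set and some probability inequalities.
\emph{Proc. Amer. Math. Soc.} 6, 170--176.

\bibitem[Boucheron et~al.(2013)]{BLM13}
Boucheron, S., G.~Lugosi, and P.~Massart (2013).
\emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Bourgon et~al.(2010)]{BGH10}
Bourgon, R., R.~Gentleman, and W.~Huber (2010). Independent filtering increases
detection power for high-throughput experiments.
\emph{Proc. Natl. Acad. Sci. USA} 107, 9546--9551.

\bibitem[Breiman and Freedman(1983)]{BF83}
Breiman, L. and D.~Freedman (1983). How many variables should be entered in a
regression equation? \emph{J. Amer. Statist. Assoc.} 78, 131--136.

\bibitem[Datta and Miranda Soberanis(2026)]{DM26}
Datta, N. and V.~Miranda Soberanis (2026). Quantifying methodological inflation
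in clinical machine learning: a cross-modality audit of subject-level leakage and
nested feature selection for Parkinson's disease. arXiv:2611.14533.

\bibitem[Hastie et~al.(2009)]{HTF09}
Hastie, T., R.~Tibshirani, and J.~Friedman (2009).
\emph{The Elements of Statistical Learning} (2nd ed.). Springer.

\bibitem[Hornung et~al.(2015)]{Hor15}
Hornung, R., C.~Bernau, C.~Truntzer, R.~Wilson, T.~Stadler, and A.-L. Boulesteix
(2015). A measure of the impact of CV incompleteness on prediction error
estimation with application to PCA and normalization.
\emph{BMC Med. Res. Methodol.} 15, 95.

\bibitem[Leeb(2008)]{Leeb08}
Leeb, H. (2008). Evaluation and selection of models for out-of-sample prediction
when the sample size is small relative to the complexity of the data-generating
process. \emph{Bernoulli} 14, 661--690.

\bibitem[Mikkelsen and Hansen(2018)]{MH18}
Mikkelsen, F.~R. and N.~R. Hansen (2018). Degrees of freedom for piecewise
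Lipschitz estimators.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 54, 819--841.

\bibitem[Moscovich and Rosset(2022)]{MR22}
Moscovich, A. and S.~Rosset (2022). On the cross-validation bias due to
unsupervised preprocessing. \emph{J. R. Stat. Soc. B} 84, 1474--1502.
Statements are cited from arXiv:1901.08974.

\bibitem[Muirhead(1982)]{Mui82}
Muirhead, R.~J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

\bibitem[Pr\'ekopa(1973)]{Pre73}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions.
\emph{Acta Sci. Math. (Szeged)} 34, 335--343.

\bibitem[Roth(2026)]{Roth26}
Roth, S. (2026). Which leakage types matter? A quantitative landscape across
2,047 benchmark datasets. arXiv:2604.04199.

\bibitem[Russo and Zou(2020)]{RZ20}
Russo, D. and J.~Zou (2020). How much does your data exploration overfit?
Controlling bias via information usage.
\emph{IEEE Trans. Inform. Theory} 66, 302--323.

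\bibitem[\v{S}id\'ak(1967)]{Sid67}
\v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of
multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 626--633.

\bibitem[Tibshirani(2015)]{Tib15}
Tibshirani, R.~J. (2015). Degrees of freedom and model search.
\emph{Statist. Sinica} 25, 1265--1296.

\end{thebibliography}

\end{document}
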